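# Scout: Near-Optimal Nonconvex Stochastic Optimization with Nearly Diagonal Hessians

Claude

*Autonomous unpublished manuscript*

## Abstract

Diagonal curvature methods such as Apollo are built on the premise that the Hessian is close to a diagonal matrix. We determine, up to logarithmic factors, what this premise is worth in nonconvex stochastic optimization. Suppose that at every point the Hessian has eigenvalues in $[-\ell,L]$ and an off-diagonal part of operator norm at most $\delta$, where $\delta\le\ell\le L$. Let $\Delta$ bound the initial gap and $\sigma^2$ the gradient variance. Given these parameters and an accuracy $\epsilon\le\sqrt{\delta\Delta}$, our randomized method, Scout, reaches expected gradient norm $\epsilon$ with

$$\tilde O\left(\frac{\sqrt{\ell\delta}\,\Delta}{\epsilon^2}+\frac{\delta\Delta\sigma^2}{\epsilon^4}\right)$$

stochastic gradients and linear memory. The dimension and $L$ enter only through logarithms. Both terms are necessary in high dimension when $\epsilon^2$ is at most a small constant times $\delta\Delta$. The second follows from a known lower bound. We prove the first for all randomized algorithms, even those given exact function values and derivatives of every order.

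## 1 Introduction

On a function with $L$-Lipschitz gradient, stochastic gradient descent (SGD) finds an $\epsilon$-stationary point with $O(L\Delta\epsilon^{-2}+L\Delta\sigma^2\epsilon^{-4})$ gradients (Ghadimi and Lan, 2013). Neither term can be improved on that class (Carmon et al., 2020; Arjevani et al., 2023). A method that does better must use further structure.

Diagonal structure is attractive because it can be stored in linear memory. Apollo (Ma, 2020) fits a changing diagonal model of the Hessian from stochastic gradients, and handles negative curvature through rectified absolute values. Its nonconvex guarantee, however, is a rate of the same order as that of Adam-type methods, and it does not improve when the Hessian really is nearly diagonal. This leaves the question behind the method open:

> If the Hessian is everywhere close to a diagonal matrix, which may be large, indefinite and rapidly changing, how much faster can nonconvex stochastic optimization be?

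We answer this question when closeness is measured in operator norm, in the range $\delta\le\ell\le L$ and $\epsilon^2\lesssim\delta\Delta$. Table 1 compares the answer with earlier guarantees.

| | Exact gradients | Leading noise term |
|---|---|---|
| SGD (Ghadimi and Lan, 2013) | $L\Delta/\epsilon^2$ | $L\Delta\sigma^2/\epsilon^4$ |
| Methods using $\nabla^2f\succeq-\ell I$ (Carmon et al., 2018; Allen-Zhu, 2018, respectively) | $\sqrt{L\ell}\,\Delta/\epsilon^2$ | $\ell\Delta\sigma^2/\epsilon^4$ |
| **Scout** (Theorem 5) | $\sqrt{\ell\delta}\,\Delta/\epsilon^2$ | $\delta\Delta\sigma^2/\epsilon^4$ |
| **Lower bound**, high dimension (Corollary 7) | $\sqrt{\ell\delta}\,\Delta/\epsilon^2$ | $\delta\Delta\sigma^2/\epsilon^4$ |

*Table 1: Gradient complexity, without logarithmic factors. The last two rows use the off-diagonal bound $\delta$.*

The result has three consequences.

- Positive diagonal curvature costs only logarithmic factors.
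- The noise term is governed by the off-diagonal part alone, however nonconvex the function is along the coordinates.
- Negative diagonal curvature costs a factor $\sqrt{\ell/\delta}$ in the noiseless term. No treatment of negative curvature removes this factor, even with the exact Hessian.

Scout attains the rate without estimating a Hessian. It brackets a zero of every partial derivative at once, and uses random scans to avoid crossing unseen increases of the objective (§3). The lower bound hides such increases at each stage of a long construction, so that they must be searched for repeatedly (§4).

## 2 Backgrounds

### 2.1 Nonconvex Stochastic Optimization

We minimize $f\in C^2(\mathbb R^d)$ from $\theta_0=0$. A query at $\theta$ returns $g(\theta;\Gamma)$, with a fresh independent $\Gamma$, where

$$\mathbb E\,g(\theta;\Gamma)=\nabla f(\theta),\qquad \mathbb E\|g(\theta;\Gamma)-\nabla f(\theta)\|^2\le\sigma^2 .$$

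The noise distribution may depend on $\theta$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\odot$ for the element-wise product, and $v_S$ for $v$ with the entries outside $S$ set to zero.

**Nearly Diagonal Hessians.** Let $\operatorname{off}(H)$ be $H$ with its diagonal set to zero. For $0<\delta\le\ell\le L$, the class $\mathcal F(\delta,\ell,L,\Delta)$ consists of the functions with $f(0)-\inf f\le\Delta$ and

$$-\ell I\preceq\nabla^2f(\theta)\preceq LI,\qquad \|\operatorname{off}(\nabla^2f(\theta))\|\le\delta\qquad\text{for all }\theta. \tag{1}$$

If $\|H-D\|\le\delta/2$ for some diagonal $D$, then $\|\operatorname{off}(H)\|\le\delta$. So, within a factor two, the off-diagonal norm is the error of the best diagonal approximation at each point.

The class covers sums of an unknown separable function and a weak smooth coupling, but it is larger. For example, $M^{-1}\sin(M\theta_1)\sin\theta_2$ has $\delta=1$. Its second derivative in $\theta_1$ takes both values $\pm M$ at the same $\theta_1$, so subtracting any separable function leaves curvature at least $M$.

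### 2.2 Problems of Diagonal Curvature Models

One would like to take steps of length about $\epsilon/\delta$ instead of $\epsilon/L$. There are three obstacles.

**Nonconvexity.** The diagonal at one point says little about the diagonal along a long step. A partial derivative can be negative at both ends of the step while a narrow positive spike in between cancels all the descent.

**Coupling.** To avoid a factor $d$, all coordinates must be searched together. Each search then perturbs the others. Summing these perturbations over a long scan would lose a polynomial factor.

**Stochastic Variance.** Resolving every scanned point to accuracy $\epsilon$ would multiply the scan length by $\sigma^2/\epsilon^2$. Moreover, the noise in a coordinate may concentrate exactly at its spikes.

## 3 Simultaneous Bracketing with Random Scans

Each iteration works with a function

$$\varphi(v)=f(\theta+s\odot v)+\tfrac\lambda2\|v\|^2,\qquad s\in\{-1,1\}^d,\ \lambda>0. \tag{2}$$

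Its Hessian has off-diagonal norm at most $\delta$ and diagonal entries in $[-\ell,L+\lambda]$. Let $\hat g_n(v)$ denote the mean of $n$ fresh stochastic gradients of $\varphi$ at $v$. The proofs for this section are in Appendix A.

### 3.1 Reading a Box from Its Diagonal

A coordinate that barely moves is affected mainly through the coupling.

**Lemma 1.** For all $x,y\in\mathbb R^d$ and $S\subseteq[d]$,

$$\|(\nabla\varphi(x)-\nabla\varphi(y))_S\|\le\delta\|x-y\|+(L+\lambda)\|(x-y)_S\|.$$

The next lemma says that gradients on the main diagonal of a box predict the gradient everywhere in the box. The error depends on neither $L$ nor $d$.

**Lemma 2.** Let $z,w\in\mathbb R^d$ and $h(t)=\nabla\varphi(z+tw)$. For every $c\in[0,1]^d$,

$$\Big(\sum_i|\partial_i\varphi(z+c\odot w)-h_i(c_i)|^2\Big)^{1/2}\le3\delta\|w\|.$$

All coordinates can therefore share one scan along a line. Each coordinate selects its own position, and a single query point checks all the selections.

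### 3.2 Multi-Scale Scans for Nonconvexity and Noise

A broad increase is found with a few accurate measurements. A narrow increase matters only if it is steep, and is then found with many crude measurements. Algorithm 1 uses

$$J=\max\{1,\lceil\log_4(\ell/\delta)\rceil\}$$

scales between these extremes.

> **Algorithm 1: Probe$(z,w)$**, for $w\ge0$.
>
> 1. Let $c^0$ be the all-ones vector.
> 2. For $j=1,\dots,J$, draw $3J2^j$ independent uniform positions $t\in[0,1]$ and compute $\hat g_{\lceil n/2^j\rceil}(z+tw)$ at each. Let $c^j_i$ be a position whose estimate has the largest $i$-th entry.
> 3. For $j=0,\dots,J$, form the *test point* $y^j=z+c^j\odot w$ and compute $G^j=\hat g_n(y^j)$.
> 4. Coordinate $i$ is *blocked* if $G^j_i>0$ for some $j$. Its *witness* is $y^j_i$ for the first such $j$. The other coordinates are *clear*.

**Lemma 3.** If $A$ is the set of clear coordinates, then

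$$\mathbb E[\varphi(z+w_A)]-\varphi(z)\le10\delta\|w\|^2+10J^{3/2}\frac{\sigma}{\sqrt n}\|w\|.$$

### 3.3 Bracketing All Coordinates at Once

Each coordinate doubles its step until it is blocked, and then bisects. Vector operations in Algorithm 2 are element-wise.

> **Algorithm 2: Scout.** Set $\theta_0=0$. For $t=1,\dots,T$:
>
> 1. Average $n$ stochastic gradients of $f$ at $\theta_{t-1}$. Set $s_i=-1$ where the average is positive, and $s_i=1$ elsewhere. Define $\varphi$ by (2) with $\theta=\theta_{t-1}$.
> 2. Set $a=0$ and $b=+\infty$.
> 3. Repeat $K$ times:
>    - Set $w=\min\{a+\omega,(b-a)/2\}$ and run Probe$(a,w)$.
>    - For each clear $i$, set $a_i\leftarrow a_i+w_i$.
>    - For each blocked $i$, set $b_i$ to its witness.
> 4. Set $\theta_t=\theta_{t-1}+s\odot a$.
>
> Return $\hat\theta$, chosen uniformly from $\theta_1,\dots,\theta_T$.

### 3.4 Initialization

Write $P=1+K(J+1)$, and let $K$ be the least positive integer with

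$$2^K\ge2\cdot10^4\,Pd\,\frac{L^3\Delta}{\delta^2\epsilon^2}. \tag{3}$$

The other parameters are

$$\lambda=400\delta\sqrt P,\qquad \omega=\frac{\epsilon}{20(L+\lambda)\sqrt{Pd}},$$

$$n=\max\Big\{1,\Big\lceil\frac{4\cdot10^5KJ^3\sigma^2}{\epsilon^2}\Big\rceil\Big\},\qquad T=\Big\lceil\frac{200\lambda\Delta}{\epsilon^2}\Big\rceil .$$

The constants have not been optimized.

### 3.5 Convergence Analysis

Long steps decrease the objective in expectation, and short steps end near a stationary point.

**Lemma 4.** Consider one iteration from $\theta$ to $\theta^+$. Let $u=a+\omega\mathbf 1$, where $a$ takes its final value.

(i) $\displaystyle \mathbb E f(\theta^+)\le f(\theta)-\frac\lambda6\mathbb E\|u\|^2+\frac{\epsilon^2}{200\lambda}$.

(ii) There is a random variable $Z\ge0$ with $\mathbb EZ\le\epsilon/100$ such that, whenever $\|u\|^2\le\omega^22^{K-1}$,

$$\|\nabla f(\theta^+)\|\le2\lambda\|u\|+\epsilon/20+Z.$$

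**Theorem 5 (Convergence in nonconvex stochastic optimization).** Let $0<\delta\le\ell\le L$, $0<\epsilon^2\le\delta\Delta$ and $\Lambda=\log(2dL\Delta/\epsilon^2)$. For every $f\in\mathcal F(\delta,\ell,L,\Delta)$ and every oracle as in §2.1, Scout satisfies $\mathbb E\|\nabla f(\hat\theta)\|\le\epsilon$. It uses

$$O\left(\Lambda^3\frac{\sqrt{\ell\delta}\,\Delta}{\epsilon^2}+\Lambda^8\frac{\delta\Delta\sigma^2}{\epsilon^4}\right)$$

stochastic gradients and no function values. It stores $O(d)$ numbers and performs $O(d)$ arithmetic operations per gradient.

## 4 Lower Bound

The factor $\sqrt{\ell/\delta}$ comes from scanning for spikes. One might hope to avoid it with function values or Hessians, or to pay it only once. The next theorem excludes both possibilities.

**Theorem 6.** There is an absolute constant $c>0$ with the following property. Let $0<\delta\le\ell\le L$ and $0<\epsilon^2\le c\delta\Delta$, and let $d$ exceed a fixed polynomial in $\ell\Delta/\epsilon^2$. Consider any randomized algorithm that makes at most

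$$c\,\frac{\sqrt{\ell\delta}\,\Delta}{\epsilon^2}$$

queries, each returning the exact value of $f$ and all its derivatives. Then for some infinitely differentiable $f\in\mathcal F(\delta,\ell,L,\Delta)$, its output satisfies $\|\nabla f(\hat\theta)\|\ge2\epsilon$ with probability at least $9/10$.

The hard function has about $\delta\Delta/\epsilon^2$ levels. Each level is a long chain of blocks of coordinates. In every block, about half of the coordinates contain a narrow wall at a hidden position.

Moving all coordinates of a block opens the next block of the same level, but the walls cancel the resulting decrease. This is why the chains can be long while the initial gap stays small. To open the next level, an algorithm must preferentially move the coordinates without walls, and telling them apart takes about $\sqrt{\ell/\delta}$ queries. The proof is in Appendix B.

For the noise term we use Theorem 3 of Arjevani et al. (2023). It states that, for $\epsilon\le c'\sqrt{L_0\Delta}$ with $c'$ an absolute constant, every randomized algorithm needs $\Omega(L_0\Delta\sigma^2/\epsilon^4)$ stochastic gradients to guarantee $\mathbb E\|\nabla f\|\le\epsilon$ for functions with $L_0$-Lipschitz gradient, gap at most $\Delta$ and oracle variance at most $\sigma^2$. Their hard functions are smooth and have polynomially large dimension. With $L_0=\delta/2$ they satisfy (1), and adding unused coordinates preserves this.

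**Corollary 7.** Let $0<\delta\le\ell\le L$ and $0<\epsilon^2\le c\delta\Delta$ for a small absolute constant $c$. Let $d$ exceed a fixed polynomial in $\ell\Delta/\epsilon^2$ and $1+\sigma^2/\epsilon^2$. Within a factor $O(\Lambda^8)$, the optimal number of stochastic gradients for guaranteeing $\mathbb E\|\nabla f(\hat\theta)\|\le\epsilon$ on $\mathcal F(\delta,\ell,L,\Delta)$ is

$$\frac{\sqrt{\ell\delta}\,\Delta}{\epsilon^2}+\frac{\delta\Delta\sigma^2}{\epsilon^4}.$$

## 5 Related Work

**Diagonal Quasi-Newton Methods and Preconditioning.** Apollo builds on the weak secant updates of Zhu et al. (1999). Li and Yuan (2026) study when secant updates track a changing diagonal, with contraction results on quadratics and locally on quadratic-plus-quartic models. Kunstner et al. (2023) compete with the best fixed diagonal preconditioner on strongly convex functions, up to a factor $O(\sqrt d)$. Jambulapati et al. (2023) compute nearly optimal diagonal scalings of a positive definite matrix. We are not aware of an earlier complexity bound for the nonconvex class (1) that depends only logarithmically on $L$.

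**Sign-Based and Proximal Methods.** Analyses of sign descent under separable smoothness (Balles et al., 2020; Tao et al., 2026) can improve on gradient descent or SGD, but remain polynomial in the diagonal curvatures. Proximal stochastic methods (Ghadimi et al., 2016) avoid the curvature of a known convex regularizer by using its proximal map. Here no decomposition is given, and a useful one need not exist.

**Stationary Points in One Dimension.** The closest work is Chewi et al. (2023). For $d=L=\Delta=1$ and gradient queries, they show that the deterministic complexity is $\Theta(\epsilon^{-2})$ and the randomized complexity is $\Theta(\epsilon^{-1})$. With function values it becomes logarithmic. We borrow their ideas of random search followed by bisection, and of hiding a narrow increase. The new difficulties are coupling, noise and making the search cost recur. Theorem 6 also shows that the advantage of function values disappears in high dimension.

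**Other Techniques.** Sampling gradients at random points of a step is central to Zhang et al. (2020) and Cutkosky et al. (2023). Trading the number of candidates against the samples per candidate resembles Hyperband (Li et al., 2018). Lemma 2 is proved by dyadic chaining. Our lower bound adapts the gated chain, random hiding and confining quadratic of Carmon et al. (2020). Their random rotation would destroy diagonal structure, so we hide coordinates instead.

## 6 Conclusion and Extensions

For $\delta\le\ell\le L$, small $\epsilon$ and high dimension, we have determined the complexity of nonconvex stochastic optimization with nearly diagonal Hessians up to logarithms. A linear-memory method attains it. Three questions remain.

**Practical Methods.** Scout needs the problem parameters, has large constants and has not been tested experimentally. We do not claim that Apollo's own update attains the rate. It is open whether a secant update combined with random scans can do so.

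**Almost Convex Functions.** If the negative curvature is smaller than $\delta$, Theorem 5 applies with $\ell=\delta$. We make no optimality claim for that smaller class.

**Logarithmic Factors.** We do not know the best powers of $\Lambda$, or whether the dependence on $\log d$ is necessary.

## References

- Z. Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. NeurIPS, 2018.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.
- L. Balles, F. Pedregosa, N. Le Roux. The geometry of sign gradient descent. arXiv:2002.08056, 2020.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Accelerated methods for nonconvex optimization. SIAM J. Optim., 2018.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.
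- S. Chewi, S. Bubeck, A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. ALT, 2023.
- A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML, 2023.
- S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim., 2013.
- S. Ghadimi, G. Lan, H. Zhang. Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. Math. Program., 2016.
- A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, K. Tian. Structured semidefinite programming for recovering structured preconditioners. arXiv:2310.18265, 2023.
- F. Kunstner, V. Portella, M. Schmidt, N. Harvey. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. arXiv:2306.02527, 2023.
- L. Li, K. Jamieson, G. DeSalvo, A. Rostamizadeh, A. Talwalkar. Hyperband: a novel bandit-based approach to hyperparameter optimization. JMLR, 2018.
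- X. Li, Y. Yuan. Error bounds for diagonal metric updates from secant information. arXiv:2612.36227, 2026.
- X. Ma. Apollo: an adaptive parameter-wise diagonal quasi-Newton method for nonconvex stochastic optimization. arXiv:2009.13586, 2020.
- H. Tao, D. Yu, L. Zhang. When and why SignSGD outperforms SGD: a theoretical study based on $\ell_1$-norm lower bounds. arXiv:2605.06615, 2026.
- J. Zhang, H. Lin, S. Jegelka, S. Sra, A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. ICML, 2020.
- M. Zhu, J. L. Nazareth, H. Wolkowicz. The quasi-Cauchy relation and diagonal updating. SIAM J. Optim., 1999.

## Appendix A: Convergence Analysis

### A.1 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** We have $\nabla\varphi(x)-\nabla\varphi(y)=\bar H(x-y)$, where $\bar H$ is the average Hessian on the segment. Its off-diagonal part has norm at most $\delta$. Its diagonal entries have absolute value at most $L+\lambda$. Split $\bar H$ into these two parts and restrict to $S$. ∎

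**Proof of Lemma 2.** At level $j$, partition $[0,1]$ into $2^j$ dyadic intervals. For such an interval $I$, let $\pi_I$ be the projection onto its closure, applied entry by entry. Put

$$z_I=z+\pi_I(c)\odot w,\qquad S_I=\{i:c_i\in I\}.$$

Define $U^j\in\mathbb R^d$ by $U^j_i=\partial_i\varphi(z_I)$ for $i\in S_I$, with $I$ at level $j$. Then $U^0=\nabla\varphi(z+c\odot w)$. As the interval containing $c_i$ shrinks, $z_I$ tends to $z+c_iw$. Hence $U^j_i\to h_i(c_i)$.

Let $I$ be at level $j\ge1$, with parent $I'$. The points $z_I$ and $z_{I'}$ agree on $S_I$, and their distance is at most $2^{-j}\|w\|$. Lemma 1 gives

$$\|(U^j-U^{j-1})_{S_I}\|\le2^{-j}\delta\|w\|.$$

Summing squares over the $2^j$ intervals gives $\|U^j-U^{j-1}\|\le2^{-j/2}\delta\|w\|$. Finally, $\sum_{j\ge1}2^{-j/2}=1+\sqrt2<3$. ∎

### A.2 Proof of Lemma 3

Let $h(t)=\nabla\varphi(z+tw)$. The points $z+tw_A$ and $z+tw$ agree on $A$. Integrating along the step and using Lemma 1,

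$$\varphi(z+w_A)-\varphi(z)\le\sum_{i\in A}w_i\int_0^1h_i(t)\,dt+\delta\|w\|^2. \tag{4}$$

**Measurement errors.** Let $e^j_i$ be the largest absolute error in coordinate $i$ among the estimates of scan $j$. Let $\nu^j_i=|G^j_i-h_i(c^j_i)|$. Bounding a maximum of squares by their sum gives $\mathbb E\|e^j\|^2\le3J2^j\cdot2^j\sigma^2/n$. Together with Lemma 2, this yields

$$\mathbb E\|e^j\|\le2^j\sqrt{3J}\,\frac{\sigma}{\sqrt n},\qquad \mathbb E\|\nu^j\|\le3\delta\|w\|+\frac\sigma{\sqrt n},\qquad \mathbb E\|\nu^0\|\le\frac\sigma{\sqrt n}. \tag{5}$$

**Quantiles.** Fix $i$. Let $q_j$ be the value at $2^{-j}$ of the nonincreasing rearrangement of $h_i$. The set $\{h_i\ge q_j\}$ has measure at least $2^{-j}$, and $\{h_i>q_j\}$ has measure at most $2^{-j}$. Integrating the rearrangement over dyadic intervals gives

$$\int_0^1h_i\le\sum_{j=1}^J2^{-j}q_j+2^{-J}\max h_i. \tag{6}$$

Call $i$ *lucky* if every scan $j$ contains a position in $\{h_i\ge q_j\}$. The probability that $i$ is unlucky is at most $Je^{-3J}\le4^{-J}\le\delta/\ell$.

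If $i$ is clear, then $h_i(1)\le\nu^0_i$. If it is also lucky, the choice of $c^j_i$ gives

$$q_j\le h_i(c^j_i)+2e^j_i\le\nu^j_i+2e^j_i. \tag{7}$$

**The highest spike.** Put

$$\zeta_i=\int_0^1\big|\big(\operatorname{off}(\nabla^2\varphi(z+tw))\,w\big)_i\big|\,dt.$$

Minkowski's inequality gives $\|\zeta\|\le\delta\|w\|$. Since $\partial_{ii}\varphi\ge-\ell$ and $w_i\ge0$,

$$h_i(t)\le h_i(t')+\ell w_i(t'-t)+\zeta_i\qquad(0\le t\le t'\le1). \tag{8}$$

For each $t$ there is $t'\in[t,t+2^{-J}]\cap[0,1]$ with $t'=1$ or $h_i(t')\le q_J$. Otherwise, by continuity, $\{h_i>q_J\}$ would have measure greater than $2^{-J}$. Therefore

$$\max h_i\le\max\{q_J,h_i(1)\}+2^{-J}\ell w_i+\zeta_i. \tag{9}$$

**Combining the bounds.** Define the nonnegative vector

$$\xi=\nu^0+\zeta+\delta w+2\sum_{j=1}^J2^{-j}(\nu^j+2e^j).$$

For a clear and lucky $i$, (6), (7), (9) and $4^{-J}\ell\le\delta$ give $\int h_i\le\xi_i$. For a clear and unlucky $i$, (8) with $t'=1$ gives $\int h_i\le\xi_i+\ell w_i$. By (5),

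$$\mathbb E\|\xi\|\le8\delta\|w\|+(3+4\sqrt3J^{3/2})\frac\sigma{\sqrt n}\le8\delta\|w\|+10J^{3/2}\frac\sigma{\sqrt n}.$$

The extra terms from unlucky coordinates contribute at most $\sum_i(\delta/\ell)\,\ell w_i^2=\delta\|w\|^2$ to (4) in expectation. Since $\sum_{i\in A}w_i\xi_i\le\|w\|\|\xi\|$, the lemma follows. ∎

### A.3 Proof of Lemma 4

**The brackets.** Let $w^k$ be the vector used in round $k$. Suppose coordinate $i$ is first blocked in round $p+1$. Its widths up to that round are $\omega,2\omega,\dots,2^p\omega$. Just after that round,

$$b_i-a_i\le2^p\omega=a_i+\omega.$$

In every later round $w_i=(b_i-a_i)/2$, and $b_i-a_i$ at least halves. Since $u_i\ge2^p\omega$,

$$w^k_i\le u_i\ \text{ for all }k,\qquad\sum_k(w^k_i)^2\le\tfrac53u_i^2. \tag{10}$$

The final bracket has length at most $2^{2p+1-K}\omega$. If $i$ is never blocked, then $u_i=2^K\omega$ and (10) still holds. In particular,

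$$u_i^2\le\omega^22^{K-1}\quad\Longrightarrow\quad 0\le b_i-a_i\le\omega\ \text{ at the end}. \tag{11}$$

**Part (i).** Since $10\delta\le\lambda/40$, Young's inequality bounds the right side of Lemma 3 by

$$\frac\lambda{20}\|w\|^2+\frac{1000J^3\sigma^2}{n\lambda}.$$

Apply this conditionally in each round, sum over rounds and use (10):

$$\mathbb E[\varphi(a)-\varphi(0)]\le\frac\lambda{12}\mathbb E\|u\|^2+\frac{\epsilon^2}{400\lambda}.$$

We have $f(\theta^+)-f(\theta)=\varphi(a)-\varphi(0)-\frac\lambda2\|a\|^2$ and $\|a\|^2\ge\frac12\|u\|^2-d\omega^2$. Since $\lambda d\omega^2/2\le\epsilon^2/(800\lambda)$, part (i) follows.

**Part (ii).** Count the origin as a test point. Its estimate of $\nabla\varphi(0)$ is the average from step 1 multiplied by $s$, which is nonpositive in every coordinate. There are then $P$ test points $y$, counted with multiplicity, each with an estimate $G(y)$. Put

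$$Z^2=\sum_y\|G(y)-\nabla\varphi(y)\|^2.$$

Then $\mathbb EZ\le\sqrt{P\sigma^2/n}\le\epsilon/100$. By (10), every test point satisfies $0\le y_i\le a_i+u_i$. Hence $\|y-a\|\le\|u\|$.

Assume $\|u\|^2\le\omega^22^{K-1}$, and let $S_y=\{i:|y_i-a_i|\le\omega\}$. Each coordinate $i$ has two relevant test points.

- One has $y_i=a_i$ and $G_i(y)\le0$. It is $y^0$ from the last round in which $i$ was clear, or the origin if there is no such round.
- The other has $y'_i=b_i$ and $G_i(y')>0$. It is the point that supplied the last witness.

By (11), $i\in S_y\cap S_{y'}$. The two estimates lie on opposite sides of zero, so one of them is at distance at least $|\partial_i\varphi(a)|$ from $\partial_i\varphi(a)$. Therefore

$$\|\nabla\varphi(a)\|^2\le\sum_y\|(\nabla\varphi(a)-G(y))_{S_y}\|^2.$$

Lemma 1 and the triangle inequality now give

$$\|\nabla\varphi(a)\|\le\sqrt P\big(\delta\|u\|+(L+\lambda)\omega\sqrt d\big)+Z\le\lambda\|u\|+\frac\epsilon{20}+Z.$$

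Finally, $\|\nabla f(\theta^+)\|=\|\nabla\varphi(a)-\lambda a\|$ and $\|a\|\le\|u\|$. ∎

### A.4 Proof of Theorem 5

**Accuracy.** Let $\hat u$ be the vector $u$ of the iteration that produced $\hat\theta$. Summing Lemma 4(i),

$$\mathbb E\|\hat u\|^2\le\frac6\lambda\Big(\frac\Delta T+\frac{\epsilon^2}{200\lambda}\Big)\le\frac{\epsilon^2}{16\lambda^2}.$$

The same lemma gives $\mathbb Ef(\theta_t)-\inf f\le\Delta+T\epsilon^2/(200\lambda)\le3\Delta$ for every $t\le T$. Since $\|\nabla f\|^2\le2L(f-\inf f)$, we obtain $\mathbb E\|\nabla f(\hat\theta)\|^2\le6L\Delta$.

Let $B$ be the event $\|\hat u\|^2>\omega^22^{K-1}$. By Markov's inequality and (3),

$$\Pr(B)\le50Pd(1+L/\lambda)^22^{-K}\le200Pd(L/\delta)^22^{-K}\le\frac{\epsilon^2}{100L\Delta}.$$

Cauchy–Schwarz gives $\mathbb E[\|\nabla f(\hat\theta)\|\mathbf 1_B]\le\epsilon/4$. Outside $B$ we use Lemma 4(ii). Together,

$$\mathbb E\|\nabla f(\hat\theta)\|\le\frac\epsilon2+\frac\epsilon{20}+\frac\epsilon{100}+\frac\epsilon4<\epsilon.$$

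**Cost.** Since $L/\delta\le L\Delta/\epsilon^2$, both $J$ and $K$ are $O(\Lambda)$. Also $2^J\le2\sqrt{\ell/\delta}$. One probe uses

$$O(J2^J+J^2n)=O\big(\Lambda\sqrt{\ell/\delta}+\Lambda^6\sigma^2/\epsilon^2\big)$$

gradients. There are $KT=O(\Lambda^2\delta\Delta/\epsilon^2)$ probes, and they dominate the cost of step 1.

A scan needs only a running maximum and its position for each coordinate. Each test point can be evaluated and discarded right after its scan, and the output index can be drawn in advance. So $O(d)$ memory and $O(d)$ operations per gradient suffice. ∎

## Appendix B: Lower Bound

The notation in this appendix is local to it, and all implicit constants are absolute.

### B.1 Construction

Fix two nondecreasing $C^\infty$ functions:

- $\rho:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$;
- $r:\mathbb R\to[0,6]$, with $r'=1$ on $[-2,2]$ and $r'=0$ outside $[-3,3]$.

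Let $N\ge2$ and $\tau\ge1$ be integers. Put $M=N\tau$ and $m=32\tau$. Take disjoint *blocks* $B_{j,k}\subset[d]$ of size $n$, for $0\le j<N$ and $1\le k\le M$. We call $j$ the *level*. The blocks contain $D=nNM$ coordinates in total.

**Walls.** For $q=1,\dots,m$, let $z_q=\frac12+\frac{q-1}{2m}$. The *cells* $I_q=[z_q,z_q+\frac1{4m}]$ are disjoint subsets of $[\frac12,1)$. The wall

$$W_q(t)=96\,\rho(4m(t-z_q))$$

rises from $0$ to $96$ across $I_q$. Set $W_0=0$.

Every coordinate in a block has a label $q_i\in\{0,\dots,m\}$. It is *free* if $q_i=0$. Put $s_i=1$ for free coordinates and $s_i=-1$ for the others. The labels are *balanced* if the fraction of free coordinates in every block lies in $[\frac7{16},\frac9{16}]$.

**Gates.** For each block define

$$a_{j,k}=\frac1n\sum_{i\in B_{j,k}}\rho(x_i-1),\qquad c_{j,k}=\frac1n\sum_{i\in B_{j,k}}s_i\,\rho(x_i-1),\qquad V_{j,k}=\sum_{i\in B_{j,k}}r(x_i).$$

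The gates are $\gamma_{0,1}=1$ and

$$\gamma_{j,k+1}=\rho(16a_{j,k}-10),\qquad\gamma_{j+1,1}=\rho\Big(\sum_{k=1}^M\rho(16c_{j,k}-1)\Big).$$

The gates $\gamma_{j,M+1}$ and $\gamma_{N,1}$ belong to no block, and we call them *terminal*.

**The function.** With both sums running over the blocks, let

$$G(x)=-\sum_{j,k}\gamma_{j,k}(x)V_{j,k}(x)+\sum_iW_{q_i}(x_i),$$

$$F(x)=\chi(x)G(x)+\tfrac18\|x\|^2,\qquad\chi(x)=1-\rho(\|x\|/R-1).$$

Here $R=C_1mD$ for a large absolute constant $C_1$. The function $F$ is $C^\infty$.

### B.2 Properties of the Function

**Lemma 8.** For balanced labels and an absolute constant $C_0$:

(i) $\|\operatorname{off}(\nabla^2F)\|\le C_0$ and $\|\nabla^2F\|\le C_0\tau^2$ everywhere.

(ii) $F(0)-\inf F\le6nN$.

(iii) $\|\nabla F(x)\|\ge\sqrt n/12$ if $\|x\|\ge R$, or if all terminal gates vanish at $x$.

**Proof.** (i) Each $a_{j,k}$ and $c_{j,k}$ has gradient norm $O(n^{-1/2})$ and Hessian norm $O(n^{-1})$. The same bounds hold for $\gamma_{j,k+1}$.

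For $\gamma_{j+1,1}$, let $Y=\sum_k\rho(16c_{j,k}-1)$. The blocks are disjoint, so $\|\nabla^2Y\|=O(n^{-1})$. Since $\rho\ge0$, we have $(\rho')^2\le2\|\rho''\|_\infty\,\rho$, and hence $\|\nabla Y\|^2=O(Y/n)$. The derivatives of $\rho$ vanish on $[1,\infty)$. So $\gamma_{j+1,1}=\rho(Y)$ obeys the same two bounds as the other gates.

The value, gradient and Hessian of $V_{j,k}$ have sizes $O(n)$, $O(\sqrt n)$ and $O(1)$. Each product $\gamma_{j,k}V_{j,k}$ thus has gradient norm $O(\sqrt n)$ and Hessian norm $O(1)$. Each coordinate occurs in at most three products. Their sum therefore has gradient norm $O(\sqrt D)$ and Hessian norm $O(1)$.

Including the walls, $|G|=O(D)$ and $\|\nabla G\|=O(m\sqrt D)$. Also $\|\nabla\chi\|=O(1/R)$ and $\|\nabla^2\chi\|=O(1/R^2)$. Consequently

$$\nabla^2F=\chi\operatorname{Diag}\big(W_{q_i}''(x_i)\big)+E,\qquad\|E\|=O(1),$$

where the diagonal matrix is zero outside the blocks. Since $|W_q''|=O(\tau^2)$, part (i) follows.

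(ii) Each product $\gamma_{j,k}V_{j,k}$ is at most $6n$. Suppose $\gamma_{j,k+1}>0$, so that $a_{j,k}>10/16$. At most $9n/16$ coordinates of $B_{j,k}$ are free. So more than $n/16$ of its coordinates have a wall and satisfy $x_i>1$. Their walls contribute at least $96n/16=6n$, which pays for the product of block $(j,k+1)$.

Only the first product of each level is left unpaid. Hence $G\ge-6nN$, and so $F\ge-6nN$. All walls vanish at the origin, so $F(0)\le0$.

(iii) If $\|x\|\ge R$, then $\|\nabla F(x)\|\ge R/4-O(m\sqrt D)\ge\sqrt n$ for large $C_1$.

Otherwise $\chi=1$ near $x$. Let $(j,k)$ be the lexicographically last block whose gate equals $1$. Both $\gamma_{j,k+1}$ and $\gamma_{j+1,1}$ are then less than $1$, since each is either later or terminal. It follows that $a_{j,k}<11/16$ and $c_{j,k}<1/8$. Thus

$$\sum_{i\in B_{j,k}\text{ free}}\rho(x_i-1)=\frac n2(a_{j,k}+c_{j,k})<\frac{13n}{32}.$$

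The block has at least $14n/32$ free coordinates, so at least $n/32$ of them have $x_i<2$.

Every gate is nondecreasing in a free coordinate, and every $V$ is nonnegative. For these coordinates,

$$\partial_iF(x)\le x_i/4-r'(x_i)\le-\tfrac12.$$

The last inequality uses $r'=1$ on $[-2,2]$, and $r'\ge0$ below $-2$. Hence $\|\nabla F(x)\|^2\ge n/128$. ∎

### B.3 What an Algorithm Can Learn

Give each of the $D$ positions in the blocks an independent label. The label is $0$ with probability $1/2$ and takes each other value with probability $1/(2m)$. Independently, assign these positions to coordinates by a uniformly random injection into $[d]$.

**Lemma 9.** Let $n$ be a sufficiently large polynomial in $M$, and let $d$ exceed a sufficiently large polynomial in $n$ and $M$. For every deterministic algorithm, with probability at least $9/10$, the labels are balanced and each of its first $M$ queries satisfies $\|\nabla F(x_t)\|\ge\sqrt n/12$.

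**Proof.** Say that block $(j,k)$ is *born* at time $j\tau+k$. Define $F_t$ by deleting from the formula for $F$ every block born after time $t$. Deleting a block removes its product $\gamma V$, its walls and its summand in $\gamma_{j+1,1}$.

Run the algorithm with query $t$ answered from $F_t$, and call the queries $x_1,\dots,x_M$. We extend the algorithm arbitrarily to answer sequences that come from no single function. Consider three events.

- $E_0$: the labels are balanced.
- $E_1$: for each $t$ with $\|x_t\|\le2R$, we have $x_{t,i}\le1/4$ on every block born at time $t$ or later.
- $E_2$: for each block $(j,k)$ and each $t\le(j+1)\tau$, we have $c_{j,k}(x_t)<1/16$.

**These events suffice.** We show that on $E_1\cap E_2$, the functions $F$ and $F_t$ agree near $x_t$. If $\|x_t\|>2R$, both equal $\|x\|^2/8$ there.

Otherwise, by $E_1$, the walls and the quantities $a$ and $c$ vanish near $x_t$ for all blocks born at time $t$ or later. It remains to check that the gate of each deleted block vanishes near $x_t$.

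- If $(j,k)$ is deleted and $k\ge2$, its predecessor is born at time $t$ or later. Its gate therefore vanishes.
- If $(j+1,1)$ is deleted, then $t\le(j+1)\tau$. Its gate vanishes by $E_2$.

By induction on $t$, the run coincides with the run on $F$.

When $\|x_t\|\le2R$, the terminal gates also vanish. Indeed, block $(j,M)$ is born at time $M$ or later, so $E_1$ gives $\gamma_{j,M+1}=0$. Since $t\le N\tau$, event $E_2$ gives $\gamma_{N,1}=0$. On $E_0\cap E_1\cap E_2$, Lemma 8(iii) now applies to every query.

**Probability of $E_0$.** By Hoeffding's inequality, $\Pr(E_0^c)\le2NMe^{-n/128}$.

**Probability of $E_1$.** Condition on all labels and on the locations of the blocks born before time $t$. This determines $x_t$. If $\|x_t\|\le2R$, at most $64R^2$ of its entries exceed $1/4$. Each remaining block position is uniform over at least $d-D$ coordinates. Therefore

$$\Pr(E_1^c)\le\frac{64R^2DM}{d-D}.$$

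**Probability of $E_2$.** Fix a block $B=B_{j,k}$ and a time $t\le(j+1)\tau$. Condition on the injection and on all labels outside $B$.

The functions $F_{t'}$ with $t'<t$ do not contain $\gamma_{j+1,1}$. They depend on the labels of $B$ only through its walls, and fewer than $\tau$ of them contain those walls. Given the query $x_{t'}$, the value and all derivatives of the sum of these walls are determined by:

1. the set of $i\in B$ for which $x_{t',i}$ lies in the cell $I_{q_i}$, which we call *hits*;
2. the number of $i\in B$ whose cell lies entirely to the left of $x_{t',i}$.

The sequence of counts in item 2 has at most $(n+1)^\tau$ possible values. Fix one such sequence. Run the algorithm with answers built from these counts and the true hits, and call its $t$-th query $x'$. For the correct sequence, $x'=x_t$.

With the counts fixed, each query asks at most one question of the form "is $q_i=q$?" for each $i\in B$. The label vectors consistent with a given history of hits form a product set. Conditional on that history, $x'$ is fixed and the labels are still independent.

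A coordinate that was hit has $s_i=-1$. If a coordinate was not hit and $h\le\tau$ cells have been excluded for it, its conditional mean is

$$\mathbb E\,s_i=\frac{h}{2m-h}\le\frac1{32}.$$

The conditional mean of $c_{j,k}(x')$ is thus at most $1/32$. Hoeffding's inequality gives

$$\Pr\big(c_{j,k}(x')\ge1/16\big)\le e^{-n/2048}.$$

A union bound over count sequences, blocks and times yields

$$\Pr(E_2^c)\le NM^2(n+1)^\tau e^{-n/2048}.$$

Choose $n$ polynomial in $M$ so that $\Pr(E_0^c)+\Pr(E_2^c)\le1/20$. Then any $d\ge D+1280R^2DM$ gives $\Pr(E_1^c)\le1/20$. ∎

### B.4 Proof of Theorem 6

Choose

$$\tau=\big\lfloor\sqrt{\ell/\delta}\big\rfloor,\qquad N=\Big\lfloor\frac{\delta\Delta}{3456\,C_0\epsilon^2}\Big\rfloor.$$

For small enough $c$ we have $N\ge2$. Let $f(\theta)=\alpha F(\theta/\eta)$, where $\alpha,\eta>0$ are determined by

$$\frac{\alpha}{\eta^2}=\frac{\delta}{C_0},\qquad\frac\alpha\eta=\frac{24\epsilon}{\sqrt n}.$$

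Then $\alpha=576\,C_0\epsilon^2/(n\delta)$. For balanced labels, Lemma 8 gives

$$\|\operatorname{off}(\nabla^2f)\|\le\delta,\qquad\|\nabla^2f\|\le\delta\tau^2\le\ell,\qquad f(0)-\inf f\le6nN\alpha\le\Delta.$$

So $f\in\mathcal F(\delta,\ell,L,\Delta)$. Moreover, $\|\nabla F(x)\|\ge\sqrt n/12$ means $\|\nabla f(\eta x)\|\ge2\epsilon$.

Take a randomized algorithm with at most $M-1$ queries, and count its output as one more query. Apply Lemma 9 for each value of its random seed. With probability at least $9/10$ over the seed and the instance, the labels are balanced and the output has gradient norm at least $2\epsilon$. By averaging, some fixed balanced instance has this property with probability at least $9/10$ over the seed.

Finally, $M-1=N\tau-1=\Omega(\sqrt{\ell\delta}\,\Delta/\epsilon^2)$. The required dimension is polynomial in $M$, and hence in $\ell\Delta/\epsilon^2$. ∎
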